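# A Short Proof of Convergence for Model-Based CVaR Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Meng and Gower for the stochastic subgradient method (SGM) and the stochastic prox-linear method SPL₊ on the Conditional Value-at-Risk (CVaR) objective. Expanding the squared distance to a solution produces a parabola in one scalar weight. SGM evaluates this parabola at one point of an interval, and the SPL₊ formula is its maximizer on that interval. One computation therefore proves both rates, with no proximal calculus. The assumptions, step sizes and averaged iterate are those of the original theorem, and the constants are slightly smaller. For uniformly Lipschitz losses, the same parabola improves the tuned CVaR guarantee of SPL₊ by a factor of $\sqrt{1-\beta}$, where $\beta$ is the confidence level.

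## 1 Introduction

A model with parameters $\theta\in\mathbb R^d$ can be trained against its largest losses by minimizing the CVaR of $\ell(\theta;z)$, the mean of the worst $1-\beta$ fraction of outcomes. Following Rockafellar and Uryasev (2000), one adds a threshold variable $\alpha$ and solves

$$
\min_{\theta\in\mathbb R^d,\ \alpha\in\mathbb R}\ F_\beta(\theta,\alpha):=\alpha+\frac1{1-\beta}\,\mathbb E_{z\sim P}\big[\max\{\ell(\theta;z)-\alpha,\,0\}\big]. \tag{1}
$$

Meng and Gower (2023) introduced SPL₊ for this problem. It is a stochastic prox-linear method with separate step sizes for $\theta$ and $\alpha$. Their main theorem gives explicit $O(1/\sqrt T)$ bounds for SPL₊ and SGM when the losses are convex and Lipschitz.

In this work we prove that theorem directly from the update formulas. The proof expands a square, uses the subgradient inequality once, maximizes a parabola on an interval, and sums. It relies on none of the results cited below.

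### 1.1 Background

The original proof has four stages. It identifies the SPL₊ formula as a proximal point, rescales the problem so that the two step sizes become one, verifies four hypotheses for each of two stochastic models, and invokes Theorem 4.4 of Davis and Drusvyatskiy (2019). The convergence argument itself lies inside that theorem. Garrigos et al. (2023) follow the same route for a closely related method.

The shortest alternative we know of can be assembled from Asi and Duchi (2019, Lemmas 3.3 and 3.4 in the arXiv version), whose proximal inequality also underlies the analysis of Schaipp et al. (2026). That route must still show that the formula solves a nonsmooth proximal subproblem. It then uses the optimality condition of the subproblem, a three-point identity, subgradient inequalities for the model at both the new and the old iterate, and Young's inequality. We reach the same kind of one-step bound without introducing the model or the subproblem. Only the final summation is shared.

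The ingredients of our argument have earlier sources. Expanding a squared distance and telescoping is the classical analysis of SGM (see Nemirovski et al., 2009). Choosing a step to optimize the resulting quadratic is the idea behind the Polyak step size (Polyak, 1987; Garrigos et al., 2023, Section 2), and Crammer et al. (2006) analyze clipped steps on the hinge loss by such an expansion. The closest idea is that an update with a better dual value than the subgradient step inherits its guarantee. This comes from the primal-dual view of Shalev-Shwartz and Singer (2006), and Chen and Orabona (2023) develop it for truncated models using Fenchel conjugates and follow-the-regularized-leader. Our contribution is to observe that, for SPL₊, this comparison can be read off the expanded square, and that it is enough to prove the whole theorem.

## 2 Problem setup

Fix $\beta\in[0,1)$, and write $\kappa:=1/(1-\beta)\ge1$ and $x=(\theta,\alpha)$. Then $F_\beta(x)=\mathbb E_z[F_\beta(x;z)]$, where

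$$
F_\beta(x;z):=\alpha+\kappa\max\{\ell(\theta;z)-\alpha,\,0\}=\max_{0\le q\le\kappa}\big\{\alpha+q\,(\ell(\theta;z)-\alpha)\big\}. \tag{2}
$$

The risk of $\theta$ is $\mathrm{CVaR}_\beta(\theta):=\inf_\alpha F_\beta(\theta,\alpha)$.

Let $z_0,z_1,\dots$ be independent samples from $P$. At the iterate $x_t=(\theta_t,\alpha_t)$, put $\ell_t:=\ell(\theta_t;z_t)$ and take any $v_t\in\partial\ell(\theta_t;z_t)$. As usual, all choices made at step $t$ are measurable functions of $z_0,\dots,z_t$. Both methods have the form

$$
\theta_{t+1}=\theta_t-a\,q_t\,v_t,\qquad \alpha_{t+1}=\alpha_t-b\,(1-q_t), \tag{3}
$$

with step sizes $a,b>0$ and a weight $q_t\in[0,\kappa]$.

## 3 The stochastic subgradient method

Let $p_t=\kappa$ if $\ell_t>\alpha_t$, let $p_t=0$ if $\ell_t<\alpha_t$, and let $p_t$ be any point of $[0,\kappa]$ in case of a tie. SGM is (3) with $a=b$ and $q_t=p_t$. The weight $p_t$ attains the maximum in (2), that is,

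$$
\alpha_t+p_t(\ell_t-\alpha_t)=F_\beta(x_t;z_t). \tag{4}
$$

We define $p_t$ by the same rule along the iterates of SPL₊, where it serves only for comparison.

## 4 The SPL₊ method

### 4.1 Closed form update

The theorem of Meng and Gower concerns the iterates (3) with

$$
q_t=\min\left\{\kappa,\ \frac{\max\{\ell_t-\alpha_t+b,\,0\}}{a\|v_t\|^2+b}\right\}. \tag{5}
$$

In their notation, $a=\lambda_{\theta,t}$ and $b=\lambda_{\alpha,t}$. They obtain (5) by solving a proximal subproblem. Our convergence proof does not need this fact, but Appendix A recovers it in a few lines.

### 4.2 The weight maximizes a parabola

For either method, define

$$
\phi_t(q):=\alpha_t+q(\ell_t-\alpha_t)-\frac a2\,q^2\|v_t\|^2-\frac b2\,(1-q)^2. \tag{6}
$$

**Lemma 1 (The SPL₊ weight).** *The weight (5) maximizes $\phi_t$ on $[0,\kappa]$.*

*Proof.* The derivative $\phi_t'(q)=(\ell_t-\alpha_t+b)-q\,(a\|v_t\|^2+b)$ is strictly decreasing, and (5) is its zero clipped to $[0,\kappa]$. ∎

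## 5 Convergence theory

We work under the assumption of the original theorem.

**Assumption 1 (Convex and Lipschitz).** For almost every $z$, the loss $\ell(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and $M(z)$-Lipschitz, where $\mathbb E_z[M(z)^2]<\infty$.

In particular $\|v_t\|\le M(z_t)$, and $F_\beta$ is convex by (2).

**Theorem 2 (Convergence rates of SGM and SPL₊; Meng and Gower, 2023).** *Under Assumption 1, let $F_\beta$ attain a finite minimum at $x^*=(\theta^*,\alpha^*)$. Fix any $x_0\in\mathbb R^{d+1}$ and $T\ge0$, and let $\bar x_T=(\bar\theta_T,\bar\alpha_T):=\frac1{T+1}\sum_{t=1}^{T+1}x_t$.*

**SGM.** *With $a=b=\lambda/\sqrt{T+1}$,*

$$
\mathbb E[F_\beta(\bar x_T)-F_\beta(x^*)]\le\frac{\|\theta_0-\theta^*\|^2}{2\lambda\sqrt{T+1}}+\frac{(\alpha_0-\alpha^*)^2}{2\lambda\sqrt{T+1}}+\frac{\lambda\,\mathsf L_{\rm SGM}^2}{\sqrt{T+1}}. \tag{7}
$$

**SPL₊.** *With $a=\lambda_\theta/\sqrt{T+1}$ and $b=\lambda_\alpha/\sqrt{T+1}$,*

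$$
\mathbb E[F_\beta(\bar x_T)-F_\beta(x^*)]\le\frac{\|\theta_0-\theta^*\|^2}{2\lambda_\theta\sqrt{T+1}}+\frac{(\alpha_0-\alpha^*)^2}{2\lambda_\alpha\sqrt{T+1}}+\frac{\lambda_\alpha\mathsf L_{\rm SPL_+}^2}{\sqrt{T+1}}. \tag{8}
$$

*Here $\lambda,\lambda_\theta,\lambda_\alpha>0$ are arbitrary, and*

$$
\mathsf L_{\rm SGM}^2=\mathbb E_z\!\left[\frac{M(z)^2+1}{(1-\beta)^2}+1\right],\qquad
\mathsf L_{\rm SPL_+}^2=\mathbb E_z\!\left[\frac{\frac{\lambda_\theta}{\lambda_\alpha}M(z)^2+1}{(1-\beta)^2}\right].
$$

*Proof.* Let $D_t:=\frac1{2a}\|\theta_t-\theta^*\|^2+\frac1{2b}(\alpha_t-\alpha^*)^2$. Substituting (3) and expanding the squares gives

$$
\begin{aligned}
D_t-D_{t+1}
&=q_t\langle v_t,\theta_t-\theta^*\rangle+(1-q_t)(\alpha_t-\alpha^*)-\tfrac a2q_t^2\|v_t\|^2-\tfrac b2(1-q_t)^2\\
&=\phi_t(q_t)-\Big[\alpha^*+q_t\big(\ell_t+\langle v_t,\theta^*-\theta_t\rangle-\alpha^*\big)\Big]\\
&\ge\phi_t(q_t)-F_\beta(x^*;z_t).
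\end{aligned} \tag{9}
$$

The inequality uses $\ell_t+\langle v_t,\theta^*-\theta_t\rangle\le\ell(\theta^*;z_t)$, then (2) with $q_t\in[0,\kappa]$.

For both methods,

$$
\phi_t(q_t)\ \ge\ \phi_t(p_t)\ \ge\ F_\beta(x_t;z_t)-\frac{\kappa^2}2\big(aM(z_t)^2+b\big). \tag{10}
$$

The first inequality is an equality for SGM and follows from Lemma 1 for SPL₊. The second follows from (4), since $p_t$ and $|1-p_t|$ are at most $\kappa$.

Combine (9) and (10) and take expectations.¹ Since $z_t$ is independent of $x_t$,

$$
\mathbb E[F_\beta(x_t)-F_\beta(x^*)]\le\mathbb E[D_t]-\mathbb E[D_{t+1}]+\frac C2,\qquad C:=\kappa^2\big(a\,\mathbb E_z[M(z)^2]+b\big). \tag{11}
$$

Run the method for one extra step, which does not change $\bar x_T$, and sum (11) over $t=0,\dots,T+1$. Drop the nonnegative term $t=0$ on the left, and use $D_{T+2}\ge0$ on the right. Jensen's inequality then gives

$$
\mathbb E[F_\beta(\bar x_T)-F_\beta(x^*)]\le\frac{D_0}{T+1}+\frac{T+2}{2(T+1)}\,C\le\frac{D_0}{T+1}+C. \tag{12}
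$$

With the stated step sizes, $D_0/(T+1)$ is the sum of the first two terms in (7) or (8). Finally, $C=\lambda(\mathsf L_{\rm SGM}^2-1)/\sqrt{T+1}$ for SGM, and $C=\lambda_\alpha\mathsf L_{\rm SPL_+}^2/\sqrt{T+1}$ for SPL₊. ∎

¹ All these expectations are finite. The two steps in (3) have lengths at most $a\kappa M(z_t)$ and $b\kappa$, so $x_t$ is square integrable. Also, $F_\beta(x^*;z)$ is integrable, and $F_\beta(\cdot;z)$ is $\kappa(1+M(z))$-Lipschitz by (2).

The first inequality in (12) is slightly stronger than the theorem. It multiplies the last terms of (7) and (8) by $(T+2)/(2T+2)$, which tends to $1/2$. It also removes the additive $1$ from $\mathsf L_{\rm SGM}^2$. With equal step sizes the two methods therefore satisfy the same bound, so the gap between the two stated constants does not by itself show an advantage for SPL₊.

Lemma 1 allows comparison with any weight in $[0,\kappa]$, and the proof used only $p_t$. When the Lipschitz constants are bounded, a different comparison improves the dependence on $\beta$.

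**Proposition 3 (Uniformly Lipschitz losses).** *In the setting of Theorem 2, suppose also that $M(z)\le G$ almost surely for a constant $G>0$. Then SPL₊ satisfies*

$$
\mathbb E[\mathrm{CVaR}_\beta(\bar\theta_T)]-\mathrm{CVaR}_\beta(\theta^*)\le\frac1{\sqrt{T+1}}\left[\frac{\|\theta_0-\theta^*\|^2}{2\lambda_\theta}+\frac{(\alpha_0-\alpha^*)^2}{2\lambda_\alpha}+\frac{\lambda_\theta G^2+\beta\lambda_\alpha}{1-\beta}\right].
$$

The proof changes only (10) and is given in Appendix B. To tune the bound, take positive numbers $R_\theta\ge\|\theta_0-\theta^*\|$ and $R_\alpha\ge|\alpha_0-\alpha^*|$. The choice

$$
\lambda_\theta=\frac{R_\theta\sqrt{1-\beta}}{\sqrt2\,G},\qquad\lambda_\alpha=\frac{R_\alpha\sqrt{1-\beta}}{\sqrt2}
$$

yields

$$
\mathbb E[\mathrm{CVaR}_\beta(\bar\theta_T)]-\mathrm{CVaR}_\beta(\theta^*)\le\frac{\sqrt2\,(GR_\theta+R_\alpha)}{\sqrt{1-\beta}\,\sqrt{T+1}}.
$$

Tuning (8) with the same information gives $1-\beta$ in place of $\sqrt{1-\beta}$. Thus SPL₊ reaches accuracy $\epsilon$ with $O((1-\beta)^{-1}\epsilon^{-2})$ samples. For bounded losses on a bounded domain, Levy et al. (2020) attain this order up to logarithmic factors with a multilevel Monte Carlo estimator, and prove a matching lower bound. We do not claim that Proposition 3 separates SPL₊ from SGM.

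## 6 Conclusion and future work

The convergence theorem for SPL₊ needs only one observation beyond the classical analysis of SGM: its weight maximizes the parabola that appears in that analysis. The structure of CVaR enters through (2), which writes the sampled objective as a maximum over one scalar. Other optimized certainty equivalents have a similar representation with a penalty on that scalar, and it would be interesting to find the analogue of Proposition 3 for them.

## Appendix A. SPL₊ as a proximal step

This appendix is not used in the proof of Theorem 2. It shows that the theorem applies equally if SPL₊ is defined by its subproblem. Write

$$
A_t(x,q):=\alpha+q\big(\ell_t+\langle v_t,\theta-\theta_t\rangle-\alpha\big),\qquad
\Delta(x,x'):=\frac{\|\theta-\theta'\|^2}{2a}+\frac{(\alpha-\alpha')^2}{2b}.
$$

The prox-linear model is $m_t(x):=\max_{0\le q\le\kappa}A_t(x,q)$.

**Lemma 4 (Closed form update; Meng and Gower, 2023).** *The point $x_{t+1}$ given by (3) and (5) is the unique minimizer of $m_t(x)+\Delta(x,x_t)$.*

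*Proof.* The equalities in (9) hold with any $x$ in place of $x^*$. Hence

$$
m_t(x)+\Delta(x,x_t)\ \ge\ A_t(x,q_t)+\Delta(x,x_t)\ =\ \phi_t(q_t)+\Delta(x,x_{t+1}).
$$

The right side is uniquely minimized at $x_{t+1}$, so it suffices to show that equality holds there. The affine function $q\mapsto A_t(x_{t+1},q)$ has slope

$$
\ell_t-aq_t\|v_t\|^2-\alpha_t+b(1-q_t)=\phi_t'(q_t).
$$

By Lemma 1, $(q-q_t)\,\phi_t'(q_t)\le0$ for every $q\in[0,\kappa]$. Thus $q_t$ maximizes this affine function on $[0,\kappa]$, and $m_t(x_{t+1})=A_t(x_{t+1},q_t)$. ∎

## Appendix B. Proof of Proposition 3

Define the deterministic constants

$$
s:=\tfrac12\big(a\kappa G^2+b(\kappa-2)\big),\qquad C':=2s+b=\kappa\,(aG^2+\beta b),
$$

and the shifted points $y_t:=(\theta_t,\alpha_t+s)$. For $q\in[0,\kappa]$ we have $q^2\le\kappa q$, so

$$
\frac a2q^2\|v_t\|^2+\frac b2(1-q)^2\le qs+\frac b2.
$$

Substituting this into (6) gives

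$$
\phi_t(q)\ge(\alpha_t+s)+q\big(\ell_t-(\alpha_t+s)\big)-\frac{C'}2.
$$

Maximize both sides over $q\in[0,\kappa]$. By Lemma 1 and (2),

$$
\phi_t(q_t)\ge F_\beta(y_t;z_t)-\frac{C'}2.
$$

Use this in place of (10). Since $y_t$ is independent of $z_t$, we obtain (11) with $F_\beta(y_t)$ in place of $F_\beta(x_t)$ and $C'$ in place of $C$. As $F_\beta(y_0)\ge F_\beta(x^*)$, the summation that led to (12) now gives

$$
\mathbb E\big[F_\beta(\bar\theta_T,\bar\alpha_T+s)\big]-F_\beta(x^*)\le\frac{D_0}{T+1}+C'.
$$

By definition, $\mathrm{CVaR}_\beta(\bar\theta_T)\le F_\beta(\bar\theta_T,\bar\alpha_T+s)$ and $\mathrm{CVaR}_\beta(\theta^*)=F_\beta(x^*)$. Substituting the step sizes completes the proof. ∎
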